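# On the number of exponential twists needed for asymptotically efficient simulation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dieker and Mandjes gave a necessary condition and a sufficient condition for a single exponential twist to be an asymptotically efficient sampling distribution for a large deviation probability. In their abstract setting, for a continuity set with finite positive rate, we replace these by one exact criterion that covers any finite mixture of fixed twists.

We then determine how many twists are needed. Let $m(\delta)$ be the least number of twists in a mixture whose required sample size grows at exponential rate at most $\delta$. Consider a Gärtner–Ellis type problem in $\mathbb R^d$ in which the rate function is analytic and strongly convex near the most likely points, and the event is a subanalytic set contained in the closure of its interior. We prove that there are exactly four possibilities. Either a finite mixture is asymptotically efficient, or $m(\delta)$ is of order $\log\log(1/\delta)$, of order $\log(1/\delta)$, or of order $\delta^{-a}\log^b(1/\delta)$ with $a>0$. The shape of the event near its most likely points decides which case occurs, and the lower bounds allow twists and weights to vary with the rarity parameter. We also obtain the order of $m(\delta)$ for a class of Mogul′skiĭ level-crossing problems.

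*2020 Mathematics Subject Classification:* Primary 65C05; secondary 60F10, 32B20.

*Keywords and Phrases:* Importance sampling, asymptotic efficiency, mixtures of exponential twists, large deviations, subanalytic sets, level crossing.

## 1. Introduction

Suppose that the probability measures $\{\nu_\epsilon\}$ satisfy a large deviation principle (LDP), and that we wish to estimate $\nu_\epsilon(A)$ for a rare event $A$. Direct Monte Carlo needs a number of samples that is exponential in $1/\epsilon$. Importance sampling tries to reduce this number by drawing from another distribution, and it is called *asymptotically efficient* if the exponential growth disappears. Since Siegmund (1976), exponentially twisted distributions have been the standard candidates.

Twisting towards the most likely point of $A$ can fail badly, as Glasserman and Wang (1997) showed. General conditions for its success were found by Sadowsky (1996) and sharpened in Theorem 1 of Dieker and Mandjes (2005). That theorem has a necessary and a sufficient part, which agree under an extra continuity hypothesis on $A$. Guyader and Touchette (2020) give a criterion for an arbitrary prescribed change of measure. They assume a joint LDP for a finite-dimensional observable and the log-likelihood ratio, as well as moment and continuity conditions.

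The classical remedy for an inefficient twist is to mix several twists. Sadowsky and Bucklew (1990) show that a finite mixture is efficient if $A$ is covered by finitely many suitable halfspaces; see also Bai et al. (2021). For exit probabilities through finitely many convex regions, Song and Fellouris (2025) give a sufficient condition and a separate necessary one, and they use auxiliary twists to control the variance. Collamore (2002) comes arbitrarily close to efficiency in a hitting problem. Continuous mixtures are efficient in considerable generality, see Bucklew et al. (2004) and Chan and Lai (2007), but their likelihood ratio is an integral. Glasserman and Juneja (2008) study the best performance of discrete mixtures for a different task, the simultaneous estimation of a range of one-dimensional tail probabilities.

This leaves two questions. For which events does *some* finite mixture achieve efficiency? If none does, how many twists does it take to come close? The number matters because every component enters every evaluation of the likelihood ratio.

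Our first result, Theorem 1, holds in the setting of Dieker and Mandjes, for a continuity set with finite positive rate. It gives the exact exponent of any finite mixture of fixed twists satisfying Varadhan's tail condition, and characterizes when an efficient one exists. For one twist, it closes the gap between their two conditions and removes one of their two tail assumptions.

Our main result is Theorem 2. It concerns subanalytic events in $\mathbb R^d$ that lie in the closure of their interior, and Gärtner–Ellis type rate functions that are analytic and strongly convex near the most likely points. In this class, an efficient finite mixture exists if and only if the inequality of Dieker and Mandjes holds *locally* at each most likely point. Otherwise, the number of twists needed to bring the exponent down to $\delta$ grows like $\log\log(1/\delta)$, like $\log(1/\delta)$, or like a power of $1/\delta$ times a power of the logarithm. The upper and lower bounds match up to constant factors.

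For a smooth boundary, the transitions occur where the curvature of the boundary, relative to that of the level set of the rate function, equals $1/2$ and $1$. The value $1/2$ is known from the analysis of a single Gaussian twist; see Assumption 2.3 of Li et al. (2026). To our knowledge, its role as a barrier for all finite mixtures and the classification of growth rates are new.

Section 2 collects definitions and tools. Section 3 contains the two theorems and an example. Section 4 treats a sample-path problem, and Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $c$ and $K$ for positive constants that depend only on the problem and may change from line to line. The notation $u\asymp v$ means that $cv\le u\le Kv$ for all small positive values of the argument. The parameter $\epsilon$ may also run through the sequence $1/n$.

### 2.1 Asymptotic efficiency

Let $\mathcal X$ be a topological space with a $\sigma$-field containing the Borel sets, and let $A$ be measurable, with interior $A^o$ and closure $\overline A$.

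**Assumption 1** *We assume that*

*(i) $\mathcal X$ is a vector space and its topology is regular and Hausdorff,*

*(ii) the LDP holds for $\{\nu_\epsilon\}$ with a good rate function $I$,*

*(iii) $A$ is an $I$-continuity set with finite positive rate: $r:=\inf_{A^o}I=\inf_{\overline A}I\in(0,\infty)$.*

For sampling distributions $\lambda=\{\lambda_\epsilon\}$ equivalent to $\nu_\epsilon$, the second moment of one importance sampling replication is $\int_A(d\nu_\epsilon/d\lambda_\epsilon)\,d\nu_\epsilon$. The sample size needed for a fixed relative error therefore has exponential growth rate
$$
\mathcal C(\lambda):=2r+\limsup_{\epsilon\to0}\epsilon\log\int_A\frac{d\nu_\epsilon}{d\lambda_\epsilon}\,d\nu_\epsilon\ \ge 0. \tag{2.1}
$$
We call $\mathcal C(\lambda)$ the *exponent* of $\lambda$. Asymptotic efficiency means that $\mathcal C(\lambda)=0$.

### 2.2 Mixtures of exponential twists

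For a continuous linear functional $\xi$, put
$$
\Lambda_\epsilon(\xi):=\epsilon\log\int e^{\langle\xi,x\rangle/\epsilon}\nu_\epsilon(dx),\qquad \Lambda(\xi):=\limsup_{\epsilon\to0}\Lambda_\epsilon(\xi).
$$
If $\Lambda_\epsilon(\xi)<\infty$, the twisted measure $\lambda^\xi_\epsilon$ has $\nu_\epsilon$-density $\exp([\langle\xi,x\rangle-\Lambda_\epsilon(\xi)]/\epsilon)$.

**Definition 1** *An $m$-mixture is a family $\lambda_\epsilon=\sum_{i=1}^m w_{i,\epsilon}\lambda_\epsilon^{\xi_{i,\epsilon}}$, where the probability weights and the twists may depend on $\epsilon$ arbitrarily. For $\delta\ge0$, let $m(\delta)$ be the least $m$ for which some $m$-mixture has exponent at most $\delta$, with $m(\delta)=\infty$ if there is none.*

Let $\Xi$ be the set of $\xi$ that satisfy Varadhan's tail condition
$$
\lim_{M\to\infty}\limsup_{\epsilon\to0}\epsilon\log\int_{\{\langle\xi,x\rangle\ge M\}}e^{\langle\xi,x\rangle/\epsilon}\nu_\epsilon(dx)=-\infty .
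$$
It contains $0$, and it contains $\xi$ whenever $\Lambda(t\xi)<\infty$ for some $t>1$. For $\xi\in\Xi$, the numbers $\Lambda_\epsilon(\xi)$ converge to the finite limit $\Lambda(\xi)=\sup_x[\langle\xi,x\rangle-I(x)]$. For these facts see Theorem 4.3.1 and Lemma 4.3.8 of Dembo and Zeitouni (1998).

For $\xi\in\Xi$ and finite nonempty $F\subset\Xi$, set
$$
\ell_\xi(x):=\langle\xi,x\rangle-\Lambda(\xi),\qquad L_F:=\max_{\xi\in F}\ell_\xi,\qquad \hat I:=\sup_{\xi\in\Xi}\ell_\xi .
$$
Then $0\le\hat I\le I$. We write $\mathcal C_F$ for the exponent of the mixture of the twists in $F$ with equal weights.

### 2.3 Subanalytic sets

A subset of $\mathbb R^n$ is *subanalytic* if it is locally the projection of a bounded semianalytic set. Finite unions and intersections of sets defined by analytic inequalities on $\mathbb R^n$ are examples. Bounded subanalytic sets are stable under finite unions, intersections, differences, closures and projections. We use three facts.

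**(S1)** If $z$ lies in the closure of a bounded subanalytic set $S$, there is an analytic map $x:(-1,1)\to\mathbb R^n$ with $x(0)=z$ and $x(u)\in S$ for $u>0$.

**(S2)** Let $\varphi,\psi$ be continuous functions with subanalytic graphs on a compact set, and let $\varphi$ vanish wherever $\psi$ does. Then $|\varphi|\le K|\psi|^\theta$ for some $\theta>0$.

**(S3)** Let $S\subset\mathbb R\times\mathbb R^d$ be bounded and subanalytic, with sections $S_t$ of positive volume for small $t>0$. Then $\operatorname{vol}(S_t)\asymp t^\alpha\log^b(1/t)$ for a rational $\alpha$ and an integer $b\ge0$.

The first two are the curve selection lemma and the Łojasiewicz inequality; see Bierstone and Milman (1988) and van den Dries and Miller (1996). For (S3), Lion and Rolin (1998) and Comte et al. (2000) prove that the volume is a polynomial in globally subanalytic functions of $t$ and their logarithms. Inserting the Puiseux expansions of these functions at $0$ gives the stated form.

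## 3. The efficiency of mixtures of exponential twists

We first derive the exact criterion and compare it with earlier conditions. Subsection 3.3 contains the classification, Subsection 3.4 specializes it to smooth boundaries, and Subsection 3.5 gives an example.

### 3.1 Necessary and sufficient conditions

The LDP does not determine how much mass $A$ carries near its boundary. We record this information in the local rate of the restricted measures,
$$
J(x):=\sup_{G\ni x,\ G\text{ open}}\Big[-\limsup_{\epsilon\to0}\epsilon\log\nu_\epsilon(A\cap G)\Big],
$$
following the construction in Section 4.1.2 of Dembo and Zeitouni (1998). The sets $\{J>a\}$ are open, so $J$ is lower semicontinuous. Moreover,
$$
J\ge I\ \text{ on }\mathcal X,\qquad J=I\ \text{ on }A^o,\qquad J=\infty\ \text{ off }\overline A. \tag{3.1}
$$
Indeed, if $I(x)>a$, regularity gives an open $G\ni x$ with $\overline G\subset\{I>a\}$, and the large deviation upper bound yields $J(x)\ge a$. The second claim then follows from the lower bound for $A^o\cap G$. The third is clear.

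**Proposition 1** *Let Assumption 1 hold, and let $\varphi:\mathcal X\to\mathbb R$ be continuous. Then*
$$
\limsup_{\epsilon\to0}\epsilon\log\int_Ae^{-\varphi/\epsilon}d\nu_\epsilon=\max\Big\{R(\varphi),\,-\inf_{\mathcal X}(J+\varphi)\Big\},
$$
*where*
$$
R(\varphi):=\lim_{M\to\infty}\limsup_{\epsilon\to0}\epsilon\log\int_{A\cap\{\varphi\le-M\}}e^{-\varphi/\epsilon}d\nu_\epsilon .
$$

**Proof.** We adapt the proof of Varadhan's lemma. The left side is clearly at least $R(\varphi)$. Restricting the integral to the open set $\{\varphi<\varphi(x)+\eta\}$ shows that it is at least $-\varphi(x)-\eta-J(x)$, for all $x$ and $\eta>0$.

For the upper bound, we may assume that there is a real $a<\inf(J+\varphi)$. Given $x$, choose $b<J(x)$ with $b+\varphi(x)>a$. Then $x$ has an open neighborhood $G_x\subset\{\varphi>a-b\}$ with $\limsup\epsilon\log\nu_\epsilon(A\cap G_x)\le-b$. The integral over $A\cap G_x$ thus has exponential rate at most $-a$.

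Fix $M$. Finitely many $G_x$, with union $G$, cover the compact set $\{I\le M+a\}$. By the large deviation upper bound, the integral over $\{\varphi>-M\}\setminus G$ has rate at most $M-(M+a)=-a$. What remains of $A$ lies in $\{\varphi\le-M\}$. Now let $M\to\infty$ and $a\uparrow\inf(J+\varphi)$. □

The next lemma shows that finitely many twists take care of any closed region in which there is strict slack. It includes the zero twist, as in the defensive mixtures of Hesterberg (1995).

**Lemma 1** *Let Assumption 1 hold. Let $G$ be open, possibly empty, and suppose that $J+\hat I>a$ outside $G$. Then there is a finite $F_0\subset\Xi$ with $0\in F_0$ and $J+L_{F_0}>a$ outside $G$.*

**Proof.** The open sets $\{J+\ell_\xi>a\}$, $\xi\in\Xi$, cover the compact set $\{I\le a\}\setminus G$. Take a finite subcover and add $\xi=0$, which suffices on $\{I>a\}$. □

**Theorem 1** *Let Assumption 1 hold, and let $F$ range over the finite nonempty subsets of $\Xi$.*

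*(a) We have $\mathcal C_F=2r+\max\{R(L_F),-\inf(J+L_F)\}$, and no other weights give a smaller exponent. In particular, $\mathcal C_F=0$ if and only if*
$$
J+L_F\ge2r\ \text{ on }\mathcal X\qquad\text{and}\qquad R(L_F)\le-2r. \tag{3.2}
$$
*If $-\xi\in\Xi$ for some $\xi\in F$, for instance if $0\in F$, then $R(L_F)=-\infty$.*

*(b) We have $\inf_F\mathcal C_F=2r-\inf(J+\hat I)$.*

*(c) Some $F$ has $\mathcal C_F=0$ if and only if, for every $x$ with $J(x)+\hat I(x)\le2r$, there is a finite $F_x\subset\Xi$ such that $J+L_{F_x}\ge2r$ in a neighborhood of $x$.*

**Proof.** (a) The density of the equally weighted mixture is $\exp([L_F(x)+o(1)]/\epsilon)$, uniformly in $x$. The formula thus follows from (2.1) and Proposition 1. Other weights increase the density by a factor of at most $|F|$, so they cannot lower the exponent.

For $\xi\in F$, we have $-L_F(x)\le\Lambda(\xi)+\langle-\xi,x\rangle$. The last assertion therefore follows from the tail condition for $-\xi$.

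(b) Since $L_F\le\hat I$, part (a) gives '$\ge$'. For '$\le$', apply Lemma 1 with $G=\emptyset$ and any $a<\inf(J+\hat I)$.

(c) Necessity follows from (3.2). Conversely, the set $\{J+\hat I\le2r\}$ is closed and contained in $\{I\le2r\}$, hence compact. Cover it by finitely many of the given neighborhoods, taken open, with union $G$. The union of the corresponding sets $F_x$ and the set $F_0$ of Lemma 1, for $a=2r$, satisfies (3.2). □

**Corollary 1** *Let Assumption 1 hold, with $\hat I=I$. Suppose that for every $\gamma$ with $J(\gamma)=r$, at most one $\xi\in\Xi$ satisfies $\ell_\xi(\gamma)=I(\gamma)$. Then some $F$ has $\mathcal C_F=0$ if and only if, for every such $\gamma$, a single $\xi\in\Xi$ satisfies $J+\ell_\xi\ge2r$ in a neighborhood of $\gamma$.*

**Proof.** By (3.1), $\{J+I\le2r\}=\{J=r\}$, and $I=r$ on this set. Sufficiency is then Theorem 1(c). If $\mathcal C_F=0$ and $J(\gamma)=r$, then $L_F(\gamma)\ge r=I(\gamma)$. Hence exactly one $\xi\in F$ attains the maximum at $\gamma$. By continuity, $L_F=\ell_\xi$ near $\gamma$. □

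### 3.2 Relation with the conditions of Dieker and Mandjes

Dieker and Mandjes take $F=\{\xi\}$ and assume that both $\xi$ and $-\xi$ lie in $\Xi$. Their sufficient condition can be written as $\inf_{\overline A}(I+\ell_\xi)\ge2\inf_{A^o}I$. Since $\ell_\xi\le I$, it forces $A$ to be an $I$-continuity set. Their necessary condition is $\inf_{A^o}(I+\ell_\xi)\ge2r$. By (3.1),
$$
\inf_{\overline A}(I+\ell_\xi)\le\inf_{\mathcal X}(J+\ell_\xi)\le\inf_{A^o}(I+\ell_\xi).
$$
For events with finite rate, Theorem 1(a) therefore implies both parts of their theorem.

Neither of their conditions is exact. Take $\nu_\epsilon=N(0,\epsilon)$ and $\xi=1$. For $A=[1,\infty)\cup\{-2\}$, the sufficient condition fails, but $J(-2)=\infty$ and the twist is efficient. For $A=[1,\infty)\cup([-2,-3/2]\setminus\mathbb Q)$, the necessary condition holds, but $J(-2)=2$ and the twist is inefficient.

### 3.3 The number of twists

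Let $\Gamma:=\{x\in\overline A:I(x)=r\}$ be the set of most likely points. It is compact and nonempty.

**Assumption 2** *Assumption 1 holds with $\mathcal X=\mathbb R^d$, and*

*(i) $\Lambda$ is finite near $0$, and $I$ is its Fenchel–Legendre transform,*

*(ii) near $\Gamma$, the function $I$ is finite and real-analytic, with positive definite Hessian,*

*(iii) $A$ is subanalytic and contained in the closure of $A^o$.*

Parts (i) and (ii) hold for sample means of i.i.d. vectors that are not concentrated on a hyperplane, provided that $0\in(\operatorname{dom}\Lambda)^o$ and $\Gamma\subset\nabla\Lambda((\operatorname{dom}\Lambda)^o)$. Part (iii) allows corners, cusps and infinitely many most likely points.

Put $f:=I-r$, and let $T_y(x):=I(y)+\langle\nabla I(y),x-y\rangle$ be the tangent of $I$ at $y$. The local form of the single-twist condition reads as follows.

**(L)** Every $\gamma\in\Gamma$ has a neighborhood $G$ such that $I+T_\gamma\ge2r$ on $\overline A\cap G$.

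To measure how badly (L) fails, define
$$
\sigma_\gamma:=\liminf_{x\to\gamma,\ x\in\overline A\setminus\{\gamma\}}\frac{f(x)}{I(x)-T_\gamma(x)},\qquad\sigma:=\inf_{\gamma\in\Gamma}\sigma_\gamma\in[0,\infty].
$$
We have $I+T_\gamma-2r=2f-(I-T_\gamma)$. Hence $\sigma>1/2$ implies (L), and (L) implies $\sigma\ge1/2$. At an accumulation point $\gamma$ of $\Gamma$ we have $\sigma_\gamma=0$. Consequently, $\Gamma$ is finite if $\sigma>0$, and the infimum defining $\sigma$ is always attained.

Finally, let $A_t:=\{x\in\overline A:f(x)\le t\}$, and let $N(t)$ be the least number of balls of radius $\sqrt t$ that cover $A_t$.

**Theorem 2** *Let Assumption 2 hold. Exactly one of the following cases occurs.*

*(a) Condition (L) holds. Then $m(0)<\infty$.*

*(b) $\sigma=1/2$ and (L) fails. Then $m(\delta)\asymp\log\log(1/\delta)$.*

*(c) $0<\sigma<1/2$. Then $m(\delta)\asymp\log(1/\delta)$.*

*(d) $\sigma=0$. Then $m(\delta)\asymp N(\delta)\asymp\delta^{-a}\log^b(1/\delta)$ for a rational $a>0$ and an integer $b\ge0$.*

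*In particular, an asymptotically efficient mixture with a bounded number of twists exists if and only if (L) holds. All upper bounds are attained with equal weights and twists that do not depend on $\epsilon$.*

The proof needs some preparation and two lemmas. Choose $\rho>0$ such that Assumption 2(ii) applies on the closed $2\rho$-neighborhood of $\Gamma$, and let $U$ be the open $\rho$-neighborhood. There are $0<c_0\le1\le c_1$ with
$$
c_0|x-y|^2\le I(x)-T_y(x)\le c_1|x-y|^2\qquad(y\in U,\ |x-y|\le\rho). \tag{3.3}
$$
The compact sets $A_t$ decrease to $\Gamma$ as $t\downarrow0$. Fix $0<\eta<\min(1/2,\rho^2)$ such that $A_\eta$ lies in the open $\rho/2$-neighborhood of $\Gamma$.

We note two consequences of Assumption 2. First, $\hat I=I$. Indeed, if $\Lambda(\xi)<\infty$ and $0<t<1$, then $t\xi\in\Xi$, and $\Lambda(t\xi)\le t\Lambda(\xi)$ by convexity. Thus $\hat I(x)\ge t[\langle\xi,x\rangle-\Lambda(\xi)]$, and we let $t\uparrow1$ and optimize over $\xi$.

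Second, for $y\in U$ we have $\nabla I(y)\in\Xi$ and $\ell_{\nabla I(y)}=T_y$. To see this, note that $\nabla I$ is a local diffeomorphism at $y$, so that $I^*=\Lambda^{**}$ is finite near $\nabla I(y)$. The domains of $\Lambda^{**}$ and $\Lambda$ have the same interior [Rockafellar (1970), Sections 7 and 12], and this interior lies in $\Xi$. Finally, $\Lambda=I^*$ on $\Xi$.

We say that an affine function $\ell\le I$ *$\delta$-serves* a point $x$ if $I(x)+\ell(x)\ge2r-\delta$. When $I(x)<\infty$, this is equivalent to
$$
I(x)-\ell(x)\le\delta+2f(x). \tag{3.4}
$$
A collection of such functions $\delta$-serves a set if each point of the set is $\delta$-served by one of them.

**Lemma 2** *Let Assumption 2 hold, and let $\delta\ge0$.*

*(i) If an $m$-mixture has exponent at most $\delta$, then $\overline A\cap U$ is $\delta$-served by at most $m$ affine minorants of $I$.*

*(ii) For each open $G\supset\Gamma$ there is a constant $K_G$, independent of $\delta$, with the following property. If $k$ tangents $T_y$, $y\in U$, $\delta$-serve $\overline A\cap G$, then $\mathcal C_F\le\delta$ for some $F$ with $|F|\le k+K_G$.*

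**Proof.** (i) The density of the $i$th component is $\exp(\ell_{i,\epsilon}/\epsilon)$ with $\ell_{i,\epsilon}$ affine. If $B$ is an open ball centered at $x$, then $\nu_\epsilon(B)\exp(\inf_B\ell_{i,\epsilon}/\epsilon)\le1$. The large deviation lower bound gives
$$
\limsup_{\epsilon\to0}\,\inf_B\ell_{i,\epsilon}\le I(x). \tag{3.5}
$$

The affine functions form a finite-dimensional normed space. We can therefore pass to a sequence $\epsilon\to0$ along which, for each $i$, one of two things happens.

The first possibility is that $\ell_{i,\epsilon}$ converges to an affine function $\ell_i$. Shrinking $B$ in (3.5) then shows that $\ell_i\le I$.

The second is that $\|\ell_{i,\epsilon}\|\to\infty$ and $\ell_{i,\epsilon}/\|\ell_{i,\epsilon}\|$ converges to a nonzero affine function $u_i$. Then (3.5) gives $u_i\le0$ on $U$. As $U$ is open, in fact $u_i<0$ on $U$. Hence $\ell_{i,\epsilon}\to-\infty$ uniformly on compact subsets of $U$.

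Let $L$ be the maximum of the limits $\ell_i$ of the first kind, with $L=-\infty$ if there are none. Take $x\in A^o\cap U$ and an open ball $B$ centered at $x$ with closure in $A^o\cap U$. The mixture density is at most $\exp(\max_i\ell_{i,\epsilon}/\epsilon)$. Restricting the integral in (2.1) to $B$, we obtain
$$
\delta\ge2r-I(x)-\sup_BL.
$$
Thus $L$ is finite, and shrinking $B$ gives $I(x)+L(x)\ge2r-\delta$. By continuity and Assumption 2(iii), this extends to $\overline A\cap U$.

(ii) By (3.1) and $\hat I=I$, we have $J+\hat I>2r$ outside $\Gamma$. Take $F_0$ from Lemma 1 with $a=2r$, and put $K_G:=|F_0|$. Let $F$ consist of $F_0$ and the slopes of the $k$ tangents. Then $J+L_F\ge2r-\delta$ everywhere and $0\in F$, so Theorem 1(a) applies. □

The upper bound in the next lemma has the form of the dyadic sums that occur in certified Lipschitz optimization; see Bachoc et al. (2021). The lemma alone does not separate the cases (a), (b) and (c), since $N$ is bounded in all three.

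**Lemma 3** *Under Assumption 2, for small $\delta>0$,*
$$
cN(\delta)\le m(\delta)\le K\sum_{k\ge0:\ 2^k\delta\le\eta}N(2^k\delta).
$$

**Proof.** For each $t=2^k\delta\le\eta$, cover $A_t$ by at most $KN(t)$ balls of radius $\sqrt{t/c_1}$ with centers in $A_t$, and take the tangents at the centers. Given $x\in A_{\eta/2}$, let $t$ be the smallest of these levels with $x\in A_t$. Either $t=\delta$ or $f(x)>t/2$. By (3.3), one of the tangents satisfies
$$
I(x)-T_y(x)\le t\le\delta+2f(x).
$$
The upper bound follows from Lemma 2(ii) with $G=\{x\in U:f(x)<\eta/2\}$.

For the lower bound, suppose that $\ell\le I$ $\delta$-serves two points $x,x'\in A_\delta$. By (3.4) and convexity, $0\le I-\ell\le3\delta$ on the segment between them. Let $z$ be the point of this segment at distance $s:=\min(|x-x'|,\rho)$ from $x$, and let $y:=(x+z)/2\in U$. By (3.3),
$$
\tfrac12c_0s^2\le(I-\ell)(x)+(I-\ell)(z)-2(I-\ell)(y)\le6\delta.
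$$
For small $\delta$, this forces $|x-x'|\le K\sqrt\delta$. By Lemma 2(i), $A_\delta$ is a union of at most $m(\delta)$ sets of diameter at most $K\sqrt\delta$. Hence $N(\delta)\le Km(\delta)$. □

**Proof of Theorem 2.** The four cases are exhaustive and mutually exclusive by the remarks preceding the theorem. In case (a), $\Gamma$ is finite, and Lemma 2(ii) applies with $\delta=0$ to the tangents $T_\gamma$.

For the other cases we use the following notation. Given $\gamma\in\Gamma$, write $s:=|x-\gamma|$ and
$$
\Delta(x):=2r-I(x)-T_\gamma(x)=[I(x)-T_\gamma(x)]-2f(x).
$$
Then $\ell$ $\delta$-serves $x$ if and only if $\ell(x)-T_\gamma(x)\ge\Delta(x)-\delta$.

*A twist is useful only on a limited range of scales.* Let $\ell\le I$ be affine, and write $\ell(x)-T_\gamma(x)=\langle\zeta,x-\gamma\rangle-\beta$. Suppose that $\ell$ $\delta$-serves a point $x$ with $s\le\rho/2$ and $\Delta(x)\ge2\delta>0$. We claim that
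$$
\frac{\Delta(x)}{2s}\le|\zeta|\le4c_1s. \tag{3.6}
$$
Indeed, $s|\zeta|-\beta\ge\Delta(x)/2>0$. On the other hand, $\ell\le I$ and (3.3) give $\beta\ge\langle\zeta,v\rangle-c_1|v|^2$ for $|v|\le\rho$. The choice $v=0$ proves the first inequality, and $v=2s\zeta/|\zeta|$ proves the second.

*Case (c).* Choose $\gamma$ with $\sigma_\gamma<1/2$. By (3.3), for some $c>0$ the set $\{x\in\overline A:s\le\rho,\ \Delta(x)>cs^2\}$ accumulates at $\gamma$. By (S1), it contains a point at every sufficiently small distance $s\le s_0$ from $\gamma$. Lemma 2(i) and (3.6) now provide at most $m(\delta)$ numbers $|\zeta|$ that meet all the intervals
$$
[cs/2,\,4c_1s],\qquad\sqrt{2\delta/c}\le s\le s_0 .
$$
Letting $s$ run through a geometric sequence with small ratio, we find an order of $\log(1/\delta)$ disjoint intervals. This is the lower bound.

Since $\sigma>0$, the set $\Gamma$ is finite and $f(x)\ge c\operatorname{dist}(x,\Gamma)^2$ for $x\in\overline A$ near $\Gamma$. Hence $N$ is bounded on $(0,\eta]$, and Lemma 3 gives the upper bound.

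*Case (b), lower bound.* Choose $\gamma$ at which (L) fails. By (S1), there is an analytic arc with $x(0)=\gamma$ such that $x(u)\in\overline A$ and $\Delta(x(u))>0$ for $u>0$. The analytic function $\Delta(x(u))$ vanishes to finite order at $0$, while $|x(u)-\gamma|\le Ku$. So there is an integer $p\ge3$ such that, at every small distance $s\le s_0$ from $\gamma$, some $x\in\overline A$ has $\Delta(x)\ge cs^p$.

If $s_0$ is small, the interval in (3.6) is then contained in $[s^p,s^{1/2}]$. These intervals are disjoint for the values $s_k:=s_0^{(3p)^k}$, $k\ge0$. The requirement $cs_k^p\ge2\delta$ holds for an order of $\log\log(1/\delta)$ indices $k$. Each of them needs a different affine minorant, and Lemma 2(i) gives the lower bound.

*Case (b), upper bound.* Fix one of the finitely many $\gamma\in\Gamma$. Since $\sigma_\gamma\ge1/2$, the function $\max(\Delta,0)/s^2$, extended by $0$ at $\gamma$, is continuous on $\overline A\cap\{s\le\rho\}$. By (S2), there are $\theta>0$ and $s_0\in(0,1)$ such that
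$$
\Delta(x)\le s^{2+3\theta}\qquad(x\in\overline A,\ s\le s_0).
$$
We are free to decrease $s_0$. Put $s_{k+1}:=s_k^{1+\theta}$ and $t_k:=s_k^{1+2\theta}$.

Let $\zeta$ be one of the $2d$ vectors of length $t_k$ along the coordinate axes. By the inverse function theorem, there is a $y\in U$ with $\nabla I(y)=\nabla I(\gamma)+\zeta$ and $|y-\gamma|\le Kt_k$. By (3.3),
$$
T_y(x)-T_\gamma(x)=\langle\zeta,x-\gamma\rangle-[I(\gamma)-T_y(\gamma)]\ge\langle\zeta,x-\gamma\rangle-Kt_k^2 .
$$
Now let $x\in\overline A$ satisfy $s_{k+1}\le s\le s_k$, so that $t_k\le s_k^\theta s$. For the best of the $2d$ vectors $\zeta$,
$$
T_y(x)-T_\gamma(x)\ge t_ks\,(d^{-1/2}-Ks_k^\theta),\qquad\text{whereas}\qquad\Delta(x)\le t_ks\,s_k^\theta .
$$
If $s_0$ is small, these $2d$ tangents therefore $0$-serve all points of $\overline A$ in the $k$th shell.

The points of $\overline A$ with $s\le s_n$ are $\delta$-served by $T_\gamma$ as soon as $s_n^2\le\delta$, which happens for some $n\le K\log\log(1/\delta)$. Thus $2dn+1$ tangents $\delta$-serve $\overline A\cap\{s<s_0\}$. Do this for every $\gamma$ and apply Lemma 2(ii).

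*Case (d).* The set
$$
S:=\{(t,y):0<t\le\eta,\ |y-x|^2\le t\text{ for some }x\in A_t\}
$$
is bounded and subanalytic, and $\operatorname{vol}(S_t)\asymp t^{d/2}N(t)$. By (S3), $N(t)\asymp t^{-a}\log^b(1/t)$ with $a$ rational. After a change of constants, this holds on all of $(0,\eta]$.

To see that $a>0$, choose $\gamma$ with $\sigma_\gamma=0$, and apply (S1) at the point $(\gamma,0)$ to
$$
\{(x,w):x\in\overline A,\ 0<s\le\rho,\ 0<w\le1,\ f(x)\le ws^2\}.
$$
This gives an analytic arc in $\overline A$ with $|x(u)-\gamma|\asymp u^j$ for an integer $j\ge1$, and $f(x(u))=o(u^{2j})$. By analyticity, $f(x(u))=O(u^{2j+1})$. Thus $A_t$ contains a connected set of diameter at least $ct^{j/(2j+1)}$, so that $N(t)\ge ct^{-1/(4j+2)}$ and $a>0$.

It follows that $N(2^k\delta)\le K2^{-ak}N(\delta)$ whenever $2^k\delta\le\eta$. The two bounds in Lemma 3 therefore have the same order.

Finally, in the cases (b)–(d) we have $m(0)\ge m(\delta)\to\infty$ as $\delta\to0$. All upper bounds came from Lemma 2(ii), which uses fixed twists and equal weights. □

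### 3.4 Smooth boundaries

Let $d\ge2$. We call $A$ *smooth at $\Gamma$* if, near each $\gamma\in\Gamma$, it coincides with $\{h\ge0\}$ for an analytic $h$ with $h(\gamma)=0$ and $\nabla h(\gamma)\ne0$. Since $I$ is convex and $\inf I=0<r$, we have $\nabla I(\gamma)\neq0$. Hence $\nabla I(\gamma)=\mu\nabla h(\gamma)$ with $\mu>0$. The largest relative curvature at $\gamma$ is
$$
\kappa_\gamma:=\max_{v\ne0,\ v\perp\nabla h(\gamma)}\frac{\mu\,\langle v,\nabla^2h(\gamma)v\rangle}{\langle v,\nabla^2I(\gamma)v\rangle}.
$$

The second part of the next corollary says that, in the polynomial case, the number of twists can be read off from the prefactor of the probability itself.

**Corollary 2** *Let Assumption 2 hold, and let $A$ be smooth at $\Gamma$.*

*(i) We have $\sigma_\gamma=1-\kappa_\gamma$ for every $\gamma\in\Gamma$.*

*(ii) Suppose that $\sigma=0$, and that on a fixed neighborhood of $\Gamma$ the measures $\nu_\epsilon$ have densities between two positive constant multiples of $\epsilon^{-d/2}e^{-I/\epsilon}$. Then*
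$$
m(\delta)\asymp\delta^{-1/2}e^{r/\delta}\,\nu_\delta(A).
$$

**Proof.** (i) With $v=x-\gamma$, Taylor's theorem gives
$$
f(x)=\mu h(x)+\tfrac12\langle v,[\nabla^2I(\gamma)-\mu\nabla^2h(\gamma)]v\rangle+o(|v|^2),
$$
and $I(x)-T_\gamma(x)=\frac12\langle v,\nabla^2I(\gamma)v\rangle+o(|v|^2)$. If $x\to\gamma$ in $A$ and the ratio of these two quantities stays bounded, then $h(x)=O(|v|^2)$. All limit directions of $v$ are then tangent to the boundary, and $h\ge0$ yields $\sigma_\gamma\ge1-\kappa_\gamma$. A boundary curve in a maximizing direction gives equality.

(ii) We first show that
$$
V(t):=\operatorname{vol}(A_t)\asymp t^{(d+1)/2}N(t). \tag{3.7}
$$
Since $\nabla I\ne0$ near $\Gamma$, a ball of radius $\sqrt t$ meets $A_t$ in volume at most $Kt^{(d+1)/2}$. This gives the upper bound.

For the lower bound, cover $\Gamma$ by finitely many analytic charts $(u,v)\in\mathbb R^{d-1}\times\mathbb R$ in which $v=h$ and $c\le\partial f/\partial v\le K$. For small $t$, each point $(u,v)$ of $A_t$ lies well inside one chart, and it satisfies $f(u,0)\le t$ and $v\le Kt$. Since $f(\cdot,0)\ge0$,
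$$
f(u+w,0)\le f(u+w,0)+f(u-w,0)\le2f(u,0)+K|w|^2 .
$$
The cylinder $\{(u+w,v'):|w|\le\sqrt t,\ 0\le v'\le t\}$ thus lies in $A_{Kt}$, within distance $K\sqrt t$ of the given point. We can select at least $cN(t)$ points of $A_t$ so far apart that their cylinders are disjoint. Hence $V(Kt)\ge ct^{(d+1)/2}N(t)$. This proves (3.7), because $N(Kt)\asymp N(t)$ by Theorem 2(d).

Decrease $\eta$ so that the density bounds hold on $A_\eta$. By (3.7) and Theorem 2(d), $V(\min(\epsilon u,\eta))\le K(1+u)^{(d+1)/2}V(\epsilon)$ for $u>0$. Therefore
$$
\int_{A_\eta}e^{-f/\epsilon}dx=\int_0^\infty e^{-u}\,V(\min(\epsilon u,\eta))\,du\asymp V(\epsilon).
$$
The closure of $A\setminus A_\eta$ misses $\Gamma$, so its probability decays at a rate larger than $r$. We conclude that $\nu_\epsilon(A)\asymp\epsilon^{1/2}N(\epsilon)e^{-r/\epsilon}$, and Theorem 2(d) finishes the proof. □

### 3.5 An example

All four cases occur for the exterior of an ellipse. Let $\nu_\epsilon$ be the centered Gaussian distribution on $\mathbb R^2$ with covariance $\epsilon$ times the identity, and let
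$$
A=\{x:\kappa x_1^2+x_2^2\ge1\},\qquad0<\kappa\le1 .
$$
Here $I(x)=|x|^2/2$ and $r=1/2$. For $\kappa<1$ we have $\Gamma=\{(0,\pm1)\}$, and $\sigma=1-\kappa$ by Corollary 2.

At $\gamma=(0,1)$, the inequality in (L) reads $|x+\gamma|^2\ge4$. If $\kappa=1/2$, then $|x+\gamma|^2=4-(1-x_2)^2$ on the ellipse, so (L) fails. If $\kappa=1$, then $\Gamma$ is the unit circle and $N(t)\asymp t^{-1/2}$. Theorem 2 gives the following.

| Curvature | Number of twists |
|---|---|
| $0<\kappa<1/2$ | $m(0)<\infty$ |
| $\kappa=1/2$ | $m(\delta)\asymp\log\log(1/\delta)$ |
| $1/2<\kappa<1$ | $m(\delta)\asymp\log(1/\delta)$ |
| $\kappa=1$ | $m(\delta)\asymp\delta^{-1/2}$ |

The first three rows have the same two most likely points, both nondegenerate. The halfspace criterion applies to none of them. Indeed, among the halfspaces $\{x:\langle y,x-y\rangle\ge0\}$ with $I(y)\ge r$, only the one with $y=\gamma$ contains $\gamma$, and it misses the nearby points of the ellipse. So finitely many of these halfspaces never cover $A$.

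Polynomial growth does not require infinitely many most likely points. For $A=\{x:|x|^2\ge1+x_1^4\}$, we again have $\Gamma=\{(0,\pm1)\}$. Now $A_t$ consists of two pieces with length of order $t^{1/4}$ and width $O(t)$, so $m(\delta)\asymp\delta^{-1/4}$.

## 4. Application: Mogul′skiĭ sample-path probabilities

We turn to the level-crossing problem of Sadowsky (1996) and Dieker and Mandjes (2005). It is infinite-dimensional, so Theorem 2 does not apply, but Theorem 1 does.

### 4.1 Preliminaries

Let $Z_1,Z_2,\dots$ be i.i.d. real random variables with law $P_Z$ and logarithmic moment generating function $\Lambda_Z$. Let $\nu_n$ be the law of the path $S_n$ that interpolates linearly between the values $S_n(k/n)=(Z_1+\dots+Z_k)/n$. We view it on the space of continuous functions on $[0,1]$ that vanish at $0$, with the supremum norm, and take $\epsilon=1/n$. For a boundary $e$, put
$$
H_t:=\{x:x(t)\ge e(t)\},\qquad A:=\bigcup_{t\in[0,1]}H_t,\qquad g(t):=t\Lambda_Z^*(e(t)/t),
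$$
with $g(0):=\infty$.

**Assumption 3** *We assume that*

*(i) $P_Z$ is centered and nondegenerate, and $\Lambda_Z$ is finite everywhere,*

*(ii) $e:[0,1]\to(0,\infty)$ is Lipschitz,*

*(iii) $\inf g<\infty$, and $e(t)/t\in(\operatorname{dom}\Lambda_Z^*)^o$ at every minimizer $t$ of $g$.*

We take the following facts from Section 4 of Dieker and Mandjes (2005). The set $A$ is closed, and Assumption 1 holds with $r=\min g$. For a step function $\theta$, the functional $\langle\xi,x\rangle=\int_0^1\theta\,dx$ lies in $\Xi$ and has $\Lambda(\xi)=\int_0^1\Lambda_Z(\theta(u))\,du$.

The function $g$ is lower semicontinuous, including at $0$, because $\Lambda_Z^*$ grows superlinearly. Its minimizers thus form a compact subset of $(0,1]$. Choose a neighborhood $W\subset(0,1]$ of this set, relative to $[0,1]$, that is a finite union of nondegenerate closed intervals and on which $e(t)/t\in(\operatorname{dom}\Lambda_Z^*)^o$. On $W$, the functions $g$ and $\alpha(t):=(\Lambda_Z^*)'(e(t)/t)$ are Lipschitz, and $\min_W\alpha>0$. For small $\delta$, the set
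$$
\mathcal T_\delta:=\{t:g(t)\le r+\delta\}
$$
lies in $W$. We denote its Lebesgue measure by $|\mathcal T_\delta|$.

### 4.2 Simulation with mixtures

**Theorem 3** *Let Assumption 3 hold. For small $\delta>0$,*
$$
c\,\frac{|\mathcal T_\delta|}{\delta}\le m(\delta)\le K\int_0^1\frac{dt}{\delta+g(t)-r}. \tag{4.1}
$$
*In particular:*

*(a) If $e$ is differentiable at some minimizer of $g$ in $(0,1)$, then $m(0)=\infty$.*

*(b) If $g$ has a unique minimizer $\tau$, and $g(t)-r\asymp|t-\tau|^\beta$ as $t\to\tau$ for some $\beta>1$, then $m(\delta)\asymp\delta^{1/\beta-1}$.*

**Proof.** *The upper bound.* Let $A'$ be the union of the $H_t$ over all $t$ outside the relative interior of $W$. It is closed. For such $t$ and $x\in H_t$,
$$
J(x)\ge\hat I(x)\ge\sup_{\theta\ge0}\,[\theta x(t)-t\Lambda_Z(\theta)]\ge g(t)>r .
$$
Lemma 1, with $G$ the complement of $A'$, gives a finite $F_0\ni0$ with $J+L_{F_0}>2r$ on $A'$.

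For $t\in W$, let $\theta_t:=\alpha(t)\mathbf 1_{[0,t]}$, with corresponding functional $\langle\xi_t,x\rangle=\alpha(t)x(t)$. Note that $\ell_{\xi_t}\ge g(t)$ on $H_t$. We bound $I$ from below by the reflected twist $2\xi_t-\xi_s$, a device similar to the variance bound of Collamore (2002) used by Song and Fellouris (2025). For $s,t\in W$ and $x\in H_t$,
$$
\begin{aligned}
I(x)+\ell_{\xi_s}(x)&\ge\ell_{2\xi_t-\xi_s}(x)+\ell_{\xi_s}(x)\\
&=2\ell_{\xi_t}(x)-\int_0^1\big[\Lambda_Z(2\theta_t-\theta_s)+\Lambda_Z(\theta_s)-2\Lambda_Z(\theta_t)\big]du\\
&\ge2g(t)-K\int_0^1(\theta_t-\theta_s)^2du\ \ge\ 2g(t)-K_1|t-s| .
\end{aligned}\tag{4.2}
$$
We take $K_1$ at least as large as the Lipschitz constant of $g$ on $W$.

Put $q(t):=\delta+g(t)-r$. In each interval of $W$, start at the left endpoint and set $s_{j+1}:=s_j+q(s_j)/(2K_1)$, keeping the points that lie in the interval. For $t$ in that interval with $s_j\le t\le s_{j+1}$,
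$$
\tfrac12q(s_j)\le q(t)\le\tfrac32q(s_j).
$$
Hence $K_1|t-s_j|\le q(t)$, and (4.2) gives $I+\ell_{\xi_{s_j}}\ge2r-\delta$ on $H_t$. By Theorem 1(a), the twists $\xi_{s_j}$ together with $F_0$ have exponent at most $\delta$.

Each complete step contributes at least $1/(3K_1)$ to $\int_0^1dt/q(t)$. This integral is bounded away from zero for $\delta\le1$, so it also absorbs $|F_0|$ and the incomplete steps.

*The lower bound.* Let $\lambda_n$ be an $m$-mixture with exponent at most $\delta$. We identify a path with its increments. Every linear functional of $S_n$ is linear in $(Z_1,\dots,Z_n)$, so the components $Q_1,\dots,Q_m$ of $\lambda_n$ are product measures.

We use the Hellinger distance, as in standard testing lower bounds. For product measures, put
$$
d_n(P,Q)^2:=\sum_{k=1}^n\Big(1-\int\sqrt{dP_k\,dQ_k}\Big).
$$
Then $d_n$ is a metric, and $\int\sqrt{dP\,dQ}\le\exp(-d_n(P,Q)^2)$.

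Fix $t\in\mathcal T_\delta$, and choose $v_t>e(t)/t$ in $(\operatorname{dom}\Lambda_Z^*)^o$ with $t\Lambda_Z^*(v_t)<r+2\delta$. Let $P^t$ be the product measure under which the first $\lceil nt\rceil$ increments are exponentially twisted to have mean $v_t$, while the others have law $P_Z$. By the law of large numbers, the event
$$
E_n:=\{S_n\in A,\ dP^t/d\nu_n\le e^{n(r+2\delta)}\}
$$
has $P^t$-probability tending to one. Moreover,
$$
\int_A\frac{d\nu_n}{d\lambda_n}d\nu_n=\int_A\Big(\frac{d\nu_n}{dP^t}\Big)^2\frac{dP^t}{d\lambda_n}\,dP^t\ge e^{-2nr+2n\delta}\,P^t\Big(E_n,\ \frac{d\lambda_n}{dP^t}\le e^{-6n\delta}\Big).
$$
The left side is at most $e^{-2nr+n\delta+o(n)}$, so the last probability tends to zero.

For large $n$, there is thus an index $i=i(t,n)$ with $P^t(dQ_i/dP^t>e^{-6n\delta})\ge1/(2m)$. It follows that $\int\sqrt{dP^t\,dQ_i}\ge e^{-3n\delta}/(2m)$, and hence $d_n(P^t,Q_i)^2\le4n\delta$ for large $n$.

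If $s<t$ in $\mathcal T_\delta$ have the same index, the triangle inequality gives $d_n(P^s,P^t)^2\le16n\delta$. On the other hand, each $k$ with $\lceil ns\rceil<k\le\lceil nt\rceil$ contributes
$$
1-\exp[\Lambda_Z(\theta/2)-\Lambda_Z(\theta)/2]
$$
to $d_n(P^s,P^t)^2$, for some $\theta\ge\min_W\alpha$. This expression is positive and increasing in $\theta>0$, so it is at least a constant $c_2>0$. Therefore $c_2(n(t-s)-1)\le16n\delta$.

Take a maximal subset of $\mathcal T_\delta$ with spacings at least $17\delta/c_2$. It is finite and has at least $c_2|\mathcal T_\delta|/(34\delta)$ points. For large $n$ their indices are distinct, which proves the lower bound.

*The consequences.* In (a), $g$ has derivative zero at the minimizer. Hence $|\mathcal T_\delta|/\delta\to\infty$, and $m(0)\ge m(\delta)\to\infty$. In (b), both sides of (4.1) are of order $\delta^{1/\beta-1}$. □

**Remark.** Sadowsky (1996) claimed that a single twist is never efficient in this problem. Dieker and Mandjes refuted this with Gaussian increments and $e(t)=1+|2t-1|$, which has a corner at the most likely crossing time. Under Assumption 3, Theorem 3(a) shows that any such example with an interior minimizer must be nondifferentiable there, even if finite mixtures are allowed. □

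**Example.** Let the $Z_i$ be standard normal, and let $e(t)=a+bt$ with $0<a<b$. This is a finite-horizon ruin problem, with $r=2ab$ and $g(t)-r=(a-bt)^2/(2t)$. Theorem 3(b) gives $m(\delta)\asymp\delta^{-1/2}$. Equivalently, the best exponent achievable with $m$ twists is of order $m^{-2}$ as $m\to\infty$. □

## 5. Discussion

Under Assumption 2, a twist can fail in two ways. A violation of the inequality of Dieker and Mandjes away from the most likely points can always be repaired by finitely many additional twists. Violations that accumulate at a most likely point, for the twist belonging to that point, cannot. When $\sigma>0$, however, the remaining exponent can be made at least exponentially small in the number of twists.

The lower bounds concern mixtures of exponential twists only. In the ruin example of Section 4, sequential sampling is efficient by Proposition 7 of Dieker and Mandjes (2005), although no finite mixture is. Other ways to leave the class are the adaptive schemes of Dupuis and Wang (2004) and the curvature-adapted proposals of Li et al. (2026) and Wang et al. (2026). The bounds also depend on the second moment criterion. Bai et al. (2021) show that fewer twists can suffice under a weaker, probabilistic criterion.

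Finally, we let $\epsilon\to0$ before $\delta\to0$, and our constants depend on the problem, including its dimension. We have not determined the leading constants in Theorems 2 and 3.

## References

Bachoc, F., Cesari, T. R., and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

Bai, Y., Huang, Z., Lam, H., and Zhao, D. (2021). Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42.

Bucklew, J. A., Nitinawarat, S., and Wierer, J. (2004). Universal simulation distributions. *IEEE Trans. Inform. Theory* **50**, 2674–2685.

Chan, H. P. and Lai, T. L. (2007). Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* **17**, 440–473.

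Collamore, J. F. (2002). Importance sampling techniques for the multidimensional ruin problem for general Markov additive sequences of random vectors. *Ann. Appl. Probab.* **12**, 382–421.

Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44**, 884–888.

Dembo, A. and Zeitouni, O. (1998). *Large deviations techniques and applications.* Springer, New York, second edition.

Dieker, A. B. and Mandjes, M. (2005). On asymptotically efficient simulation of large deviation probabilities. *Adv. in Appl. Probab.* **37**, 539–552. Section and theorem numbers refer to CWI Report PNA-R0311.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.

Dupuis, P. and Wang, H. (2004). Importance sampling, large deviations, and differential games. *Stoch. Stoch. Rep.* **76**, 481–508.

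Glasserman, P. and Juneja, S. (2008). Uniformly efficient importance sampling for the tail distribution of sums of random variables. *Math. Oper. Res.* **33**, 36–50.

Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* **7**, 731–746.

Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. *J. Stat. Phys.* **181**, 551–586.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37**, 185–194.

Li, M., Reimann, H., Schorlepp, T., and Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

Lion, J.-M. and Rolin, J.-P. (1998). Intégration des fonctions sous-analytiques et volumes des sous-ensembles sous-analytiques. *Ann. Inst. Fourier* **48**, 755–767.

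Rockafellar, R. T. (1970). *Convex analysis.* Princeton University Press.

Sadowsky, J. S. (1996). On Monte Carlo estimation of large deviations probabilities. *Ann. Appl. Probab.* **6**, 399–422.

Sadowsky, J. S. and Bucklew, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* **36**, 579–588.

Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Ann. Statist.* **4**, 673–684.

Song, Y. and Fellouris, G. (2025). Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596.

Wang, Q., Katsevich, A., and Tong, S. (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.
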